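\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,array,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}_m}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hxi}{\widehat{\xi}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{A Short Convergence Proof for the Decentralized
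Proximal Method of Multipliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized proximal method of multipliers (DPMM) of Gong and Zhang
solves convex programs with coupled constraints over a network, using inexact
local minimizations. Their three theorems assert convergence of the iterates,
an $o(1/k)$ rate for the squared optimality residual, and a linear rate for
structured problems. We derive all three from one inequality that compares two
arbitrary inexact steps. Its error term has a factor in common with the
difference of squares that it bounds, so the errors are handled by a division.
The proof uses no resolvent, no maximal monotonicity and no auxiliary exact
iteration. The error bound needed for the linear rate is proved directly from
Hoffman's lemma. The same argument gives the $o(1/k)$ rate under weaker
precision requirements and a smaller linear convergence factor.

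\medskip
\noindent\textbf{Keywords}: Coupled constraints, proximal method of
multipliers, inexact iteration, convergence rate, error bound.
\end{abstract}

\section{Introduction}

When the agents of a network share limited resources, each agent keeps its own
cost and decision variable, and the constraints tie these variables together.
With $m\ge2$ agents and $p+q\ge1$ coupled constraints, the model is
\begin{equation}\tag{\textbf{P}}\label{P}
\min_{x_i\in\Omega_i}\ \sum_{i=1}^m f_i(x_i)
\quad\text{s.t.}\quad \sum_{i=1}^m G_i(x_i)\in\K\triangleq\{0_p\}\times\mR^q_-,
\qquad
G_i(x_i)\triangleq\begin{bmatrix}A_ix_i-b_i\\ g_i(x_i)\end{bmatrix},
\end{equation}
where $f_i$, $G_i$ and $\Omega_i\subseteq\mR^{n_i}$ are private to agent $i$.
Gong and Zhang \cite{GZ} proposed DPMM for \eqref{P}. It is a decentralized
version of Rockafellar's proximal method of multipliers \cite{R76}, with one
round of communication per iteration. Their main result consists of three
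theorems, on convergence, on an $o(1/k)$ rate and on a linear rate. Related
methods have since been studied in \cite{DUCA,Ran,YX}, but we know of no other
proof of these theorems. Our purpose is to give a simpler one.

The analysis in \cite{GZ} follows the prediction-correction framework of He
and Yuan \cite{HY}. Two other general theories are close to it. The first
concerns averaged operators. Davis and Yin \cite{DY} proved an $o(1/k)$ rate
for inexact Krasnosel'ski\u{\i}--Mann iterations, and Liang, Fadili and
Peyr\'e \cite{LFP} obtained local linear rates under metric subregularity. To
apply these results to DPMM, one has to construct the exact iteration map,
prove that it is averaged, bound the deviation of an inexact step from it, and
translate residuals and subregularity between that map and the optimality
conditions. The second theory is the hybrid proximal extragradient (HPE) method
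of Solodov and Svaiter \cite{SS}. Its variable metric form \cite{Shen} covers
asymmetrically preconditioned schemes such as \cite{LP}. It works with relative
errors, and its sublinear bounds concern the best iterate or an average rather
than the last iterate.

Both theories take metric subregularity as a hypothesis. For structured
problems, its verification goes back to Luo and Tseng \cite{LT}; see also
\cite{ZS,YZZ,LL}. In \cite{GZ} it is obtained from Robinson's theorem on
polyhedral multifunctions \cite{Rob} and from two propositions whose proofs are
left to the literature.

We work with the inexact steps themselves. The simplification is three-fold,
and Table~\ref{tab} shows what it replaces.
\begin{itemize}
\item A step consists of a monotone inclusion and a linear equation, so two
steps can be subtracted. One expansion of squares (Lemma~\ref{lem:key}) then
serves all three theorems. For exact steps, this is the calculation that one
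would need just to verify the averagedness hypothesis of \cite{DY,LFP}.
\item Each agent's approximate minimizer is an affine combination of its old
and new iterates. Hence, if two steps start at distance $a$ and end at distance
$b$, the error term in the bound for $b^2-a^2$ has the factor $a+b$. This one
observation handles both absolute and relative errors.
\item The error bound needs only a polyhedron \emph{contained in} the solution
set. Such a polyhedron can be written down at once, and the solution set never
has to be characterized.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.4cm}
|>{\raggedright\arraybackslash}p{7cm}
|>{\raggedright\arraybackslash}p{5cm}|}
\hline
Result & Gong and Zhang \cite{GZ} & This paper\\ \hline
Convergence & Asymmetric resolvent, an expansion, two completions of squares
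& Lemma~\ref{lem:key} for step $k$ and a solution\\ \hline
$o(1/k)$ rate & A second, longer expansion
& Lemma~\ref{lem:key} for steps $k$ and $k+1$\\ \hline
Linear rate & An auxiliary exact iteration, a Lipschitz estimate for the
resolvent, projection estimates
& Lemma~\ref{lem:key} for step $k$ and a nearest solution\\ \hline
Error bound & Description of the solution set, a perturbed mapping, Robinson's
theorem, equivalence of two subregularity conditions
& Hoffman's lemma and one monotonicity inequality\\ \hline
\end{tabular}
\end{table}

The algorithm, the operator $\Phi$, the metrics $\mH$ and $\D$, and the three
theorems are due to \cite{GZ}. The expansion in Lemma~\ref{lem:key} is the HPE
identity of \cite{SS}, applied to a difference of steps. Comparing consecutive
steps to obtain a monotone summable sequence is the standard argument for
nonexpansive maps \cite{DY}. In the error bound, the combination of Hoffman's
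lemma with strong convexity follows \cite{LT}, and the restriction to nearby
polyhedral pieces follows \cite{Rob}. Our contribution is the treatment of the
errors and the reduction of the analysis to one lemma. Apart from elementary
convex analysis, we quote only the Kuhn--Tucker theorem and Hoffman's lemma.
No result of \cite{GZ} is used.

Section~\ref{sec2} gives the assumptions and optimality conditions,
Section~\ref{sec3} recalls the algorithm, Section~\ref{sec4} proves the three
theorems, and Section~\ref{sec5} concludes.

Notation: For $H\succ0$, we write $\|x\|_H^2=\langle x,Hx\rangle$, and $\dist_H$
is the corresponding distance. Unmarked norms are Euclidean or spectral.
Vectors are stacked by $\col$. A closed convex set $C$ has indicator function
$\delta_C$, projection $\mP_C$ and normal cone $\N_C$. We put
$\K^\circ=\mR^p\times\mR^q_+$ and $\K_m^\circ=(\K^\circ)^m$.

\section{Network Model and Assumptions}\label{sec2}

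The agents are the nodes of a connected undirected graph. They communicate
through a matrix $L\in\mR^{m\times m}$ with $L_{ij}=0$ whenever $i\ne j$ are
not neighbors.

\begin{ass}[Connectivity]\label{a1}
$L=U^\top U$, where $U$ has full row rank and its null space is spanned by the
all-ones vector $\one$.
\end{ass}

\begin{ass}[Convexity and solvability]\label{a2}
Each $f_i$ is proper, closed and convex, each $g_i:\mR^{n_i}\to\mR^q$ has convex
components, each $\Omega_i$ is closed and convex, and \eqref{P} has an optimal
solution.
\end{ass}

\begin{ass}[Slater's condition]\label{a3}
Some points $\bar x_i\in\operatorname{int}\Omega_i\cap\operatorname{ri}\dom f_i$
satisfy $\sum_i(A_i\bar x_i-b_i)=0$ and $\sum_ig_i(\bar x_i)<0$.
\end{ass}

Problem \eqref{P} is posed in \cite{GZ} with real-valued $f_i$, for which
$\operatorname{ri}\dom f_i=\mR^{n_i}$. For $y\in\K^\circ$ let
\[
\ell_i(x_i,y)=f_i(x_i)+\delta_{\Omega_i}(x_i)+\langle y,G_i(x_i)\rangle .
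\]
The dual problem is
\begin{equation}\tag{\textbf{D}}\label{D}
\max_{y\in\K^\circ}\ \sum_{i=1}^m\inf_{x_i}\ell_i(x_i,y).
\end{equation}
Under Assumptions \ref{a2} and \ref{a3}, the Kuhn--Tucker theorem
\cite[Section 28]{R70} says that $\sum_i\ell_i(x_i,y)$ has a saddle point, and
that its saddle points are exactly the pairs of optimal solutions to \eqref{P}
and \eqref{D}.

Give each agent a copy $y_i$ of $y$. Write $x=\col(x_i)$, $Y=\col(y_i)$,
$G_d(x)=\col(G_i(x_i))$, $\mL(x,Y)=\sum_i\ell_i(x_i,y_i)$,
$X=\prod_i(\Omega_i\cap\dom f_i)$ and $\U=U\otimes I_{p+q}$. For
$\xi=\col(x,Y,Z)$ define
\begin{equation}\label{Phi}
\Phi(\xi)=\begin{pmatrix}
\partial_x\mL(x,Y)\\
-G_d(x)+\N_{\K_m^\circ}(Y)+\U^\top Z\\
-\U Y
\end{pmatrix}
\quad\text{if }(x,Y)\in X\times\K_m^\circ,
\end{equation}
and $\Phi(\xi)=\emptyset$ otherwise. Let $\M^*=\Phi^{-1}(0)$. The following
facts are standard; we include their proofs for completeness.

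\begin{lem}[Optimality conditions]\label{lem:kkt}
Under Assumptions \ref{a1}--\ref{a3}, $\Phi$ is monotone and has a closed graph.
Moreover, $\col(x,Y,Z)\in\M^*$ for some $Z$ if and only if $x$ solves \eqref{P}
and $Y=\one\otimes y$ with $y$ solving \eqref{D}. In particular, $\M^*$ is closed
and nonempty.
\end{lem}

\begin{proof}
For $(x,Y)\in X\times\K^\circ_m$, the inclusion $\col(w_x,w_Y,w_Z)\in\Phi(\xi)$
means that $w_Z=-\U Y$ and
\[
\mL(x',Y)-\mL(x,Y')\ge\langle w_x,x'-x\rangle+\langle w_Y-\U^\top Z,Y'-Y\rangle
\quad\forall\,(x',Y')\in X\times\K_m^\circ .
\]
Write this inequality for two points of the graph, each tested at the other,
and add. The left sides cancel, which gives monotonicity. The inequality is
preserved under limits, and forces the limit of $x$ to lie in $X$, because
$\mL(x',\cdot)$ is continuous and $\mL(\cdot,Y')$ is lower semicontinuous. So the
graph is closed.

The third row of $0\in\Phi(\xi)$ says that $Y=\one\otimes y$. The first then says
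that $x$ minimizes $\sum_i\ell_i(x_i,y)$. The range of $\U^\top$ is
$\{\col(\lambda_i):\sum_i\lambda_i=0\}$, so the second row holds for some $Z$
exactly when $\sum_iG_i(x_i)$ is a sum of $m$ elements of the convex cone
$\N_{\K^\circ}(y)$. This means that $\sum_iG_i(x_i)\in\N_{\K^\circ}(y)$, that is,
$y$ maximizes $\sum_i\ell_i(x_i,\cdot)$ over $\K^\circ$. Now apply the
Kuhn--Tucker theorem.
\end{proof}

\section{Decentralized Proximal Method of Multipliers}\label{sec3}

We recall inexact DPMM \cite[Algorithm 1]{GZ}. Its parameters satisfy
\begin{equation}\label{par}
\theta_i\in(0,2),\qquad\alpha_i,\gamma_i,\beta>0,\qquad
\gamma_i\beta\lambda_{\max}(L)<1\qquad(i=1,\dots,m).
\end{equation}
Agent $i$ starts from $x_i^0\in\Omega_i$, $y_i^0\in\K^\circ$ and $\lambda_i^0=0$.
At iteration $k$, it approximately minimizes the closed, strongly convex
function
\[
\phi_i^k(x_i)=f_i(x_i)+\delta_{\Omega_i}(x_i)
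+\frac1{2\gamma_i}\big\|\mP_{\K^\circ}\big(y_i^k-\gamma_i\lambda_i^k
+\gamma_iG_i(x_i)\big)\big\|^2+\frac1{2\alpha_i}\|x_i-x_i^k\|^2
\]
to a precision $\varepsilon_i^k\ge0$, and updates its variables:
\begin{equation}\tag{DPMM}\label{alg}
\left\{\begin{aligned}
&\text{find }\hx_i^k\text{ and }v_i^k\in\partial\phi_i^k(\hx_i^k)
\text{ with }\|v_i^k\|\le\varepsilon_i^k,\\
&\hy_i^k=\mP_{\K^\circ}\big(y_i^k-\gamma_i\lambda_i^k+\gamma_iG_i(\hx_i^k)\big),\\
&x_i^{k+1}=(1-\theta_i)x_i^k+\theta_i\hx_i^k,\\
&\lambda_i^{k+1}=\lambda_i^k+\beta\textstyle\sum_jL_{ij}\hy_j^k,\\
&y_i^{k+1}=\hy_i^k+\gamma_i(\lambda_i^k-\lambda_i^{k+1}).
\end{aligned}\right.
\end{equation}
Set $Z^0=0$ and $Z^{k+1}=Z^k+\beta\U\hY^k$, so that
$\col(\lambda_i^k)=\U^\top Z^k$. Let
\[
\xi^k=\col(x^k,Y^k,Z^k),\qquad\hxi^k=\col(\hx^k,\hY^k,Z^{k+1}),\qquad
V^k=\col(v^k,0,0),
\]
and note that
$\|V^k\|\le\varepsilon^k\triangleq(\sum_i(\varepsilon_i^k)^2)^{1/2}$. With
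$\Theta=\diag(\theta_iI_{n_i})$, $\Upsilon=\diag(\alpha_iI_{n_i})$ and
$\Gamma=\diag(\gamma_iI_{p+q})$, define the matrices $\mH$ and $R$ by
\[
\mH=\diag\big((\Upsilon\Theta)^{-1},\Gamma^{-1},\beta^{-1}I\big),\qquad
R\,\col(x,Y,Z)=\col\big((I-\Theta)x,\ \Gamma\U^\top Z,\ 0\big).
\]

\begin{defi}
A \emph{step} is a quadruple $(\xi,\hxi,\xi^+,V)$, with $V$ of the form
$\col(v,0,0)$, such that
\begin{equation}\label{step}
\mH(\xi-\xi^+)+V\in\Phi(\hxi),\qquad\xi^+-\hxi=R(\xi-\hxi).
\end{equation}
\end{defi}

Every $\xi^*\in\M^*$ gives a \emph{stationary step} $(\xi^*,\xi^*,\xi^*,0)$.

\begin{prop}\label{prop:step}
For every $k$, the quadruple $(\xi^k,\hxi^k,\xi^{k+1},V^k)$ is a step.
\end{prop}

\begin{proof}
The equation in \eqref{step} restates the updates of $x$ and $Y$. We check the
inclusion row by row, as in \cite{R76,GZ}. The gradient of
$\frac12\|\mP_{\K^\circ}(\cdot)\|^2$ is $\mP_{\K^\circ}$, and $G_i$ is locally
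Lipschitz. Hence the convex functions $\phi_i^k$ and
$\ell_i(\cdot,\hy_i^k)+\frac1{2\alpha_i}\|\cdot-x_i^k\|^2$ differ by a constant
plus $o(\|\cdot-\hx_i^k\|)$. They therefore have the same directional
derivatives, and the same subgradients, at $\hx_i^k$. This gives the first row:
\[
(\Upsilon\Theta)^{-1}(x^k-x^{k+1})+v^k=\Upsilon^{-1}(x^k-\hx^k)+v^k
\in\partial_x\mL(\hx^k,\hY^k).
\]
The projection defining $\hY^k$ gives
$\Gamma^{-1}(Y^k-\hY^k)-\U^\top Z^k+G_d(\hx^k)\in\N_{\K_m^\circ}(\hY^k)$. This is
the second row, since $\hY^k+\Gamma\U^\top Z^k=Y^{k+1}+\Gamma\U^\top Z^{k+1}$.
The third row is the definition of $Z^{k+1}$.
\end{proof}

In particular, with $M=I-R$ and $Q=\mH M$,
\begin{equation}\label{res}
\xi^k-\xi^{k+1}=M(\xi^k-\hxi^k),\qquad
w^k\triangleq Q(\xi^k-\hxi^k)+V^k\in\Phi(\hxi^k).
\end{equation}

\section{Convergence Analysis}\label{sec4}

Assumptions \ref{a1}--\ref{a3} and condition \eqref{par} hold throughout this
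section. Let
\[
\D=\mH-R^\top\mH R .
\]
Then $\D=Q^\top+Q-M^\top\mH M$, and $Q$, $M$, $\mH$, $\D$ are the matrices of
\cite{GZ}. The role of \eqref{par} is to make $R$ a strict contraction.

\begin{prop}\label{prop:D}
$\mH\succcurlyeq\D\succ0$ and $\D\ne\mH$.
\end{prop}

\begin{proof}
Let $\sigma<1$ be the largest of the numbers $(1-\theta_i)^2$ and
$\gamma_i\beta\lambda_{\max}(L)$. Then
\[
\|R\xi\|_\mH^2=\sum_i\frac{(1-\theta_i)^2}{\alpha_i\theta_i}\|x_i\|^2
+\|\U^\top Z\|_\Gamma^2\le\sigma\|\xi\|_\mH^2,
\]
so $\mH\succcurlyeq\D\succcurlyeq(1-\sigma)\mH$. Finally, $R\ne0$ because
$\U\ne0$.
\end{proof}

All three theorems come from the next lemma. Put
$\mu=2\max_i\sqrt{\alpha_i/\theta_i}$.

\begin{lem}[Comparison of two steps]\label{lem:key}
Let $(\Delta\xi,\Delta\hxi,\Delta\xi^+,\Delta V)$ be the difference of two steps,
and let $a=\|\Delta\xi\|_\mH$ and $b=\|\Delta\xi^+\|_\mH$. Then
\begin{equation}\label{key}
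b^2-a^2+\|\Delta\xi-\Delta\hxi\|_\D^2\ \le\ 2\langle\Delta\hxi,\Delta V\rangle
\ \le\ \mu(a+b)\|\Delta V\|,
\end{equation}
and consequently
\begin{equation}\label{key2}
b\le a+\mu\|\Delta V\|.
\end{equation}
\end{lem}

\begin{proof}
By linearity, $\Delta\xi^+-\Delta\hxi=R(\Delta\xi-\Delta\hxi)$. Hence
\begin{align*}
\|\Delta\xi-\Delta\hxi\|_\D^2
&=\|\Delta\xi-\Delta\hxi\|_\mH^2-\|\Delta\xi^+-\Delta\hxi\|_\mH^2\\
&=a^2-b^2-2\langle\Delta\hxi,\mH(\Delta\xi-\Delta\xi^+)\rangle
\le a^2-b^2+2\langle\Delta\hxi,\Delta V\rangle,
\end{align*}
by the monotonicity of $\Phi$. The $x$-block of the same linear equation reads
$\Theta\Delta\hx=\Delta x^+-(I-\Theta)\Delta x$. Since $|1-\theta_i|\le1$, the
triangle inequality gives
\[
(2/\mu)\|\Delta\hx\|\le\|\Theta\Delta\hx\|_{(\Upsilon\Theta)^{-1}}\le a+b .
\]
As $\langle\Delta\hxi,\Delta V\rangle=\langle\Delta\hx,\Delta v\rangle$, this
proves \eqref{key}. For \eqref{key2}, drop the $\D$-term and divide by $a+b$; the
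case $a+b=0$ is trivial.
\end{proof}

\subsection{Sublinear Rate Under General Convexity}

Write $t_k=\sum_{j\ge k}\varepsilon^j$ for the tails of the precisions.

\begin{thm}[{\cite[Theorem 1]{GZ}}]\label{thm1}
Let $\sum_k\varepsilon_i^k<\infty$ for every $i$. Then:
\begin{enumerate}
\item[\textbf{(a)}] for all $\xi^*\in\M^*$ and $k\ge0$,
\[
\|\xi^{k+1}-\xi^*\|_\mH^2\le\|\xi^k-\xi^*\|_\mH^2-\|\xi^k-\hxi^k\|_\D^2
+2\langle\hxi^k-\xi^*,V^k\rangle;
\]
\item[\textbf{(b)}] $\{\xi^k\}$ is bounded;
\item[\textbf{(c)}] $\xi^k$ and $\hxi^k$ converge to a point
$\xi^\infty=\col(x^\infty,\one\otimes y^\infty,Z^\infty)\in\M^*$, where
$x^\infty$ solves \eqref{P} and $y^\infty$ solves \eqref{D}.
\end{enumerate}
\end{thm}

\begin{proof}
Compare step $k$ with the stationary step at $\xi^*$, and let
$a_k=\|\xi^k-\xi^*\|_\mH$. The first inequality in \eqref{key} is (a). By
\eqref{key2}, the sequence $a_k+\mu t_k$ is nonincreasing, which gives (b).
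Summing \eqref{key} over $k$ gives
\begin{equation}\label{sum}
\sum_k\|\xi^k-\hxi^k\|_\D^2\le a_0^2+2\mu t_0\sup_ka_k<\infty .
\end{equation}
Thus $\xi^k-\hxi^k\to0$, and $w^k\to0$ in \eqref{res}. Since $\Phi$ has a closed
graph, any cluster point $\xi^\infty$ of $\{\xi^k\}$ lies in $\M^*$. For
$\xi^*=\xi^\infty$, the nonincreasing sequence $a_k+\mu t_k$ tends to $0$ along a
subsequence, and hence tends to $0$. Lemma~\ref{lem:kkt} identifies the limit.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 2]{GZ}}]\label{thm2}
For every $k\ge0$,
\begin{multline}\label{rate}
\|M(\xi^{k+1}-\hxi^{k+1})\|_\mH^2
+\|(\xi^k-\hxi^k)-(\xi^{k+1}-\hxi^{k+1})\|_\D^2\\
\le\|M(\xi^k-\hxi^k)\|_\mH^2+2\langle\hxi^k-\hxi^{k+1},V^k-V^{k+1}\rangle .
\end{multline}
If $\sum_kt_k^2<\infty$, and in particular if every $\varepsilon_i^k$ decays
geometrically, then
\[
\|\xi^{k+1}-\xi^k\|_\mH^2=o(1/k)\qquad\text{and}\qquad
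\dist^2\big(0,\Phi(\hxi^k)\big)=o(1/k).
\]
\end{thm}

\begin{proof}
Compare step $k$ with step $k+1$, and let $s_k=\|\xi^k-\xi^{k+1}\|_\mH$. In view
of \eqref{res}, the first inequality in \eqref{key} is \eqref{rate}. By
\eqref{key2}, $s_{k+1}\le s_k+\mu(\varepsilon^k+\varepsilon^{k+1})$. Thus
$u_k=s_k+\mu(t_k+t_{k+1})$ is nonincreasing. It is square summable by
\eqref{res}, \eqref{sum} and the hypothesis, so
\[
\frac k2\,u_k^2\le\sum_{k/2\le j\le k}u_j^2\to0 .
\]
Both $s_k$ and $\|w^k\|\le\|\mH\|^{1/2}s_k+\varepsilon^k$ are $O(u_k)$.
\end{proof}

\begin{rem}
Geometric precisions are assumed in \cite{GZ}, where the rates carry an extra
geometric term; that term is itself $o(1/k)$. Our hypothesis also allows
$\varepsilon_i^k=O(k^{-s})$ with $s>3/2$. We have not tried to optimize it. For
abstract averaged iterations, \cite[Theorem 1]{DY} allows $s>1$ by a further
calculation.
\end{rem}

\subsection{Linear Rate Under Structural Assumption}

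A set-valued mapping is \emph{polyhedral} if its graph is a union of finitely
many convex polyhedra, which we call its pieces.

\begin{ass}[Structure]\label{a4}
For every $i$:
\begin{enumerate}
\item[\textbf{(a)}] $f_i(x_i)=h_i(B_ix_i)+\langle q_i,x_i\rangle+r_i(x_i)$. The
convex function $h_i$ is differentiable on its domain, which is open, and is
strongly convex with Lipschitz gradient on each compact convex subset of that
domain. The function $r_i$ is proper, closed and convex, and $\partial r_i$ is
polyhedral.
\item[\textbf{(b)}] $G_i(x_i)=C_ix_i-d_i$ is affine.
\item[\textbf{(c)}] $\Omega_i$ is a convex polyhedron.
\end{enumerate}
\end{ass}

\begin{rem}
This is \cite[Assumption 4]{GZ} with two terms made explicit. Polyhedrality of
$\partial r_i$ refers to the mapping, as in \cite[Remark 3]{GZ}, and ``smooth''
means that the gradient is locally Lipschitz. A merely continuous gradient
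would not guarantee the constant $\kappa$ that appears in \cite[Theorem 3]{GZ}.
For example, take $f_i(x_i)=\frac23|x_i|^{3/2}$ on $\Omega_i=\mR$ with the coupled
constraint $x=0$. Then $\M^*=\{0\}$. The point with $x_i=t>0$,
$y_i=-\sqrt t\,\one$ and $Z=0$ has residual $O(t)$, but its distance from $\M^*$
is at least $\sqrt t$.
\end{rem}

We use Hoffman's lemma \cite{Hof}: for each matrix $A$ there is a constant $c$
such that
\[
\dist(\xi,\{\zeta:A\zeta\le b\})\le c\,\|\max(A\xi-b,0)\|
\]
for all $\xi$ and all $b$ for which the set is nonempty.

\begin{prop}[Metric subregularity]\label{prop:eb}
Under Assumption \ref{a4}, for each $\xi^*\in\M^*$ there are $\kappa,\epsilon>0$
such that
\begin{equation}\label{eb}
\dist(\xi,\M^*)\le\kappa\|w\|\qquad\text{whenever }w\in\Phi(\xi)\text{ and }
\|\xi-\xi^*\|\le\epsilon .
\end{equation}
\end{prop}

\begin{proof}
Let $E\xi=\col(B_ix_i)$, $h(\col(z_i))=\sum_ih_i(z_i)$ and
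$S(\xi)=E^\top\nabla h(E\xi)$. Subdifferentials of convex functions add when the
relative interiors of their domains meet \cite[Theorem 23.8]{R70}, which
Assumption~\ref{a3} ensures. So $\Phi(\xi)=S(\xi)+P(\xi)$ whenever
$E\xi\in\dom h$, where
\[
P(\xi)=\begin{pmatrix}
\col\big(q_i+\partial r_i(x_i)+\N_{\Omega_i}(x_i)+C_i^\top y_i\big)\\
\col(d_i-C_ix_i)+\N_{\K_m^\circ}(Y)+\U^\top Z\\
-\U Y
\end{pmatrix}.
\]
The mapping $P$ is a sum of subdifferentials, a constant and a skew-symmetric
linear map, so it is monotone. It is also polyhedral. Indeed, the normal cone
mapping of a polyhedron has one piece for each face, and sums of polyhedral
mappings are polyhedral because linear images of polyhedra are polyhedra.

Take $\xi$ and $w$ as in \eqref{eb}. If $\|w\|>\epsilon$, the bound holds with
$\kappa=1$, so assume $\|w\|\le\epsilon$. Put
\[
u=w-S(\xi)\in P(\xi),\qquad u^*=-S(\xi^*),\qquad t=\|E(\xi-\xi^*)\| .
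\]
For small $\epsilon$, Assumption \ref{a4}(a) provides $K,\nu>0$, independent of
$(\xi,w)$, with
\[
\|u-u^*\|\le\|w\|+Kt,\qquad
\langle\nabla h(E\xi)-\nabla h(E\xi^*),E(\xi-\xi^*)\rangle\ge\nu t^2 .
\]
The pieces of $P$ that miss $(\xi^*,u^*)$ are at a positive distance from it. So
for $\epsilon$ small enough, $(\xi,u)$ lies in a piece $\Pi$ that contains
$(\xi^*,u^*)$. Consider the linear system in $\zeta$
\[
(\zeta,u^*)\in\Pi,\qquad E\zeta=E\xi^* .
\]
It has the solution $\xi^*$. Every solution lies in $\M^*$, because
$u^*\in P(\zeta)$ and $S(\zeta)=-u^*$. The point $\xi$ violates the system by
$O(\|u-u^*\|+t)$, so Hoffman's lemma gives a solution $\zeta$ with
\[
\|\xi-\zeta\|\le c\,(\|w\|+t).
\]
One constant $c$ serves for all of the finitely many pieces. By $E\zeta=E\xi^*$
and the monotonicity of $P$,
\[
\nu t^2\le\langle S(\xi)-S(\xi^*),\xi-\zeta\rangle+\langle u-u^*,\xi-\zeta\rangle
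=\langle w,\xi-\zeta\rangle\le c\,\|w\|(\|w\|+t).
\]
Thus $t\le\|w\|$ or $t\le(2c/\nu)\|w\|$. In both cases
$\|\xi-\zeta\|\le2c(1+c/\nu)\|w\|$.
\end{proof}

As in \cite{GZ}, let $c_2=\lambda_{\max}(\mH)^{1/2}$,
$c_3=\lambda_{\min}(\D)^{1/2}$, $c_1=\|Q\|/c_3$,
$c_4=(\lambda_{\max}(M^\top\mH M)/\lambda_{\min}(\mH))^{1/2}$ and
$\omega=1+c_2c_4/c_3$. Proposition~\ref{prop:D} gives $c_3<c_2$. Hence, for any
$\kappa>0$,
\begin{equation}\label{rho}
\rho_*\triangleq\sqrt{1-\Big(\frac{c_3}{c_2(1+\kappa c_1c_3)}\Big)^2}
\ <\ \varrho\triangleq\sqrt{1-\Big(\frac{c_3}{c_2(1+\kappa c_1c_2)}\Big)^2}\ <\ 1 .
\end{equation}

\begin{thm}[{cf.\ \cite[Theorem 3]{GZ}}]\label{thm3}
Let Assumption \ref{a4} hold, and let
$\varepsilon_i^k\le\delta_i^k\|x_i^{k+1}-x_i^k\|$, where $\delta_i^k\ge0$ and
$\sum_k\delta_i^k<\infty$ for every $i$. Put $\delta^k=\max_i\delta_i^k$. Then
$\xi^k$ converges to some $\xi^\infty\in\M^*$. Let $\kappa>0$ be any constant for
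which \eqref{eb} holds near $\xi^\infty$, and let $\rho\in(\rho_*,1)$. For all
sufficiently large $k$,
\begin{equation}\label{lin}
\dist_\mH(\xi^{k+1},\M^*)\le\rho\,\dist_\mH(\xi^k,\M^*).
\end{equation}
In particular, \eqref{lin} holds for large $k$ with $\rho$ replaced by the factor
$\varrho_k=(\omega c_4\delta^k+\varrho)/(1-c_4\delta^k)$ of \cite{GZ}, which
tends to $\varrho$.
\end{thm}

\begin{proof}
Compare step $k$ with the stationary step at any $\xi^*\in\M^*$. Let
$a_k=\|\xi^k-\xi^*\|_\mH$. By hypothesis,
\[
\|V^k\|\le\varepsilon^k\le\delta^k\|x^{k+1}-x^k\|
\le\delta^k\lambda_{\min}(\mH)^{-1/2}(a_k+a_{k+1}).
\]
Put $\eta_k=2\mu\lambda_{\min}(\mH)^{-1/2}\delta^k$, which is summable and does
not depend on $\xi^*$. Since $(a+b)^2\le2a^2+2b^2$, inequality \eqref{key} gives
\begin{equation}\label{rel}
(1-\eta_k)a_{k+1}^2\le(1+\eta_k)a_k^2-\|\xi^k-\hxi^k\|_\D^2 .
\end{equation}
The product of the ratios $(1+\eta_k)/(1-\eta_k)$ over large $k$ converges, so
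$\{a_k\}$ is bounded. Hence $\varepsilon^k=O(\delta^k)$ is summable, and
$\xi^k,\hxi^k\to\xi^\infty\in\M^*$ by Theorem~\ref{thm1}.

We also have $\|V^k\|\le2\delta^k\|\xi^k-\hxi^k\|$, because
$x^{k+1}-x^k=\Theta(\hx^k-x^k)$. For large $k$, we may apply \eqref{eb} to
$w^k\in\Phi(\hxi^k)$ and obtain
\[
\dist_\mH(\xi^k,\M^*)\le c_2\big(\|\xi^k-\hxi^k\|+\kappa\|w^k\|\big)
\le K_k\|\xi^k-\hxi^k\|_\D,
\]
where $K_k=(c_2/c_3)(1+\kappa\|Q\|+2\kappa\delta^k)$. Now take for $\xi^*$ in
\eqref{rel} a point of $\M^*$ nearest to $\xi^k$ in the $\mH$-norm. For large $k$,
\[
\dist_\mH^2(\xi^{k+1},\M^*)\le
\frac{1+\eta_k-K_k^{-2}}{1-\eta_k}\,\dist_\mH^2(\xi^k,\M^*).
\]
The factor tends to $\rho_*^2$, which proves \eqref{lin}. For the last
assertion, take $\rho=\varrho$, as \eqref{rho} permits, and note that
$\varrho_k\ge\varrho$ as soon as $c_4\delta^k<1$.
\end{proof}

\begin{rem}
In the statement of \cite[Theorem 3]{GZ}, the sum of the $\delta_i^k$ is printed
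over $i$. Its proof uses summability over $k$, which is the hypothesis above.
\end{rem}

\section{Conclusion}\label{sec5}

The convergence theory of inexact DPMM follows from one comparison of two
steps. Comparison with a solution gives convergence, and comparison with the
next step gives the $o(1/k)$ rate. Comparison with a nearest solution, together
with an error bound obtained from Hoffman's lemma, gives the linear rate. This
recovers the three theorems of Gong and Zhang over their whole parameter range,
including their explicit inequalities and constants.

\begin{thebibliography}{99}
\small

\bibitem{GZ}
K.~Gong and L.~Zhang.
Decentralized proximal method of multipliers for convex optimization with
coupled constraints. arXiv:2310.15596, 2023.

\bibitem{R76}
R.~T. Rockafellar.
Augmented Lagrangians and applications of the proximal point algorithm in
convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.

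\bibitem{DUCA}
Z.~Liu, X.~Wu, D.~Wang, and J.~Lu.
A unified dual consensus approach to distributed optimization with
globally-coupled constraints. arXiv:2503.10534, 2025.

\bibitem{Ran}
L.~Ran, H.~Li, L.~Zheng, J.~Li, and R.~Tang.
Distributed optimization involving non-Lipschitzian, linear composite
functions: unified algorithm design and convergence analysis.
arXiv:2611.07703, 2026.

\bibitem{YX}
T.~Yuan and X.~Xiao.
Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed
optimization. arXiv:2609.27400, 2026.

\bibitem{HY}
B.~He and X.~Yuan.
On construction of splitting contraction algorithms in a prediction-correction
framework for separable convex optimization. arXiv:2204.11522, 2022.

\bibitem{DY}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.

\bibitem{LFP}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Convergence rates with inexact non-expansive operators.
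\emph{Math. Program.}, 159:403--434, 2016.

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter.
A hybrid approximate extragradient-proximal point algorithm using the
enlargement of a maximal monotone operator.
\emph{Set-Valued Anal.}, 7:323--345, 1999.

\bibitem{Shen}
L.~Shen, P.~Sun, Y.~Wang, W.~Liu, and T.~Zhang.
An algorithmic framework of variable metric over-relaxed hybrid proximal
extra-gradient method. In \emph{Proc. ICML}, PMLR 80, 2018.

\bibitem{LP}
P.~Latafat and P.~Patrinos.
Asymmetric forward-backward-adjoint splitting for solving monotone inclusions
involving three operators. arXiv:1602.08729, 2016.

\bibitem{LT}
Z.-Q. Luo and P.~Tseng.
On the linear convergence of descent methods for convex essentially smooth
minimization. \emph{SIAM J. Control Optim.}, 30:408--425, 1992.

\bibitem{ZS}
Z.~Zhou and A.~M.-C. So.
A unified approach to error bounds for structured convex optimization problems.
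\emph{Math. Program.}, 165:689--728, 2017.

\bibitem{YZZ}
X.~Yuan, S.~Zeng, and J.~Zhang.
Discerning the linear convergence of ADMM for structured convex optimization
through the lens of variational analysis.
\emph{J. Mach. Learn. Res.}, 21(83):1--75, 2020.

\bibitem{LL}
J.~Li and Q.~Li.
Primal-dual error bounds and KKT metric subregularity in convex composite
optimization. arXiv:2610.08587, 2026.

\bibitem{Rob}
S.~M. Robinson.
Some continuity properties of polyhedral multifunctions.
\emph{Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{R70}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Hof}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\end{thebibliography}
\end{document}
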